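# A cube-root growth threshold for uniformly and weakly continuous pseudomonotone operators and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a pseudomonotone operator that is uniformly continuous and sequentially weakly continuous on the whole of an infinite-dimensional real Hilbert space. Assume that $M$ is nondegenerate at one point, for example strongly pseudomonotone on some ball, and that $\|Mx\|=o(\|x\|^{1/3})$ at infinity. We prove that near every nondegenerate point $M$ is a positive multiple of the gradient of a convex function. We also prove that there is a point near which $M$ is neither monotone nor Hölder continuous with an exponent above $1/2$. Both exponents, $1/3$ and $1/2$, are sharp. Applications to variational inequalities, truncation and smoothing are given.

**Keywords:** Variational inequality; pseudomonotone operator; sequential weak continuity; non-Lipschitz operator; convex potential; spreading model

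**Mathematics Subject Classifications:** 47H05; 47J20; 49J40; 46B06

## 1. Introduction

Throughout the paper $\mathcal H$ is a real Hilbert space. An operator $M:\mathcal H\to\mathcal H$ and a nonempty closed convex set $C\subset\mathcal H$ define the variational inequality problem

$$\text{find } x^*\in C \text{ such that } \langle Mx^*,x-x^*\rangle\ge0\quad\forall\,x\in C, \tag{VIP}$$

whose solution set we write as $\mathrm{VI}(C,M)$.

Projection methods for (VIP) were first analysed for monotone Lipschitz operators, and both requirements have since been relaxed. Vuong [1] treated operators that are pseudomonotone in the sense of Karamardian [2] and sequentially weakly continuous. Thong et al. [3] used a line search to handle uniformly continuous operators. Tan, Li and Cho [4] proved strong convergence of six inertial projection and contraction methods when $M$ is pseudomonotone and uniformly continuous on $\mathcal H$ and sequentially weakly continuous on $C$. Their hypothesis on $M$ holds for every feasible set exactly when all three properties hold on $\mathcal H$.

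In these works weak continuity serves to identify weak cluster points, and it appears unrelated to the two relaxations. It is, however, a real restriction. For instance, the projection onto the unit ball of $\ell^2$ is not weakly continuous, so an operator cannot in general be made bounded by radial scaling without leaving the class. This suggests a question: *can weak continuity force an operator of this class to be nonmonotone and non-Lipschitz?*

Some related facts are known. In dimension at least three, conditions of pseudomonotone type do not yield a potential; Gale's example [5] shows this for revealed preference. Maps $M$ on $\mathbb R^n$ for which both $M$ and $-M$ are pseudomonotone are rigid, and were classified in [6]. Benyamini constructed retractions onto the unit ball that are both weakly and uniformly continuous; see Kim and Lee [7, Theorem 2.1]. We know of no earlier result that derives a potential or a singularity from the growth of a pseudomonotone operator.

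Let $\dim\mathcal H=\infty$, let $M$ have the three properties above on $\mathcal H$, and let $M$ be nondegenerate at some point (Definition 2.1). Our results are the following.

(i) If $M$ grows more slowly than $\|x\|^{1/3}$, then $M=\rho\nabla f$, with $\rho>0$ and $f$ convex, on an open set containing all nondegenerate points (Theorem 3.1).

(ii) Under the same growth condition there is a point near which $M$ is not monotone and has modulus of continuity at least of order $\sqrt t$ (Theorem 3.2). Thus both relaxations made in [4] are needed for every such operator.

(iii) Both conclusions fail for an operator of growth $\|x\|^{1/3}$, and the modulus $\sqrt t$ is attained by a bounded operator (Examples 4.1 and 4.2).

(iv) In a separable space, a strongly monotone affine operator on a ball has a bounded extension with the three properties if and only if its linear part is self-adjoint (Corollary 5.2).

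The proofs attach a function on $(0,\infty)$ to each point of $\mathcal H$. Its construction adapts the spreading models of Brunel and Sucheston [8] and the averaging over scales behind Krivine's theorem [9]. The main step shows that this function either has a heavy tail or is a multiple of the indicator of an interval.

Section 2 fixes the terminology, and Section 3 proves the two theorems. Section 4 gives the examples, Section 5 the applications, and Section 6 some closing comments.

## 2. Preliminaries

Weak convergence is denoted by $\rightharpoonup$. The operator $M$ is called:

1. *monotone* if $\langle Mx-My,x-y\rangle\ge0$ for all $x,y$;
2. *pseudomonotone* if $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$;
3. *strongly pseudomonotone* if the same premise implies $\langle My,y-x\rangle\ge\mu\|y-x\|^2$ for a fixed $\mu>0$;
4. *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Mx_n\rightharpoonup Mx$.

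Every pseudomonotone operator satisfies

$$\min\{\langle Mx,y-x\rangle,\ \langle My,x-y\rangle\}\le0\quad\forall\,x,y. \tag{1}$$

For a convex set $B$ put

$$\omega_B(t)=\sup\{\|Mx-My\|:x,y\in B,\ \|x-y\|\le t\},\qquad g(r)=\sup_{\|x\|\le r}\|Mx\|,$$

and write $\omega=\omega_{\mathcal H}$. If $M$ is uniformly continuous, then these quantities are finite, and $\omega_B$ is subadditive and continuous.

**Definition 2.1.** A point $z$ is *nondegenerate* for $M$ if there is $r>0$ such that

$$\liminf_{n\to\infty}\langle M(z+v_n),v_n\rangle>0\quad\text{whenever } v_n\rightharpoonup0 \text{ and } \|v_n\|=r.$$

If $M$ is uniformly continuous and strongly pseudomonotone near $z$, then $z$ is nondegenerate. To see this, take $r$ small and replace $v_n$ by its component orthogonal to $Mz$, which differs from $v_n$ by $o(1)$. For an operator of Browder's class $(S_+)$, every point is nondegenerate.

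We write $L^2=L^2(0,\infty)$. A *change of variable* is an absolutely continuous increasing bijection $k:[0,a]\to[0,b]$ with $k'>0$ almost everywhere. Its inverse is again a change of variable.

The next fact is classical.

**Lemma 2.1.** *Let $\vartheta$ be a smooth one-form on an open subset of $\mathbb R^3$, with $\vartheta\wedge d\vartheta\ne0$ at a point. Then on no neighbourhood of that point is $\vartheta=\rho\,df$ with $\rho>0$ and $f\in C^1$.*

*Proof.* By the Chow–Rashevskii theorem [10, Chapter 2], any two points of a small ball around the point are joined within the ball by an absolutely continuous curve tangent to $\ker\vartheta$. So $f$ would be constant there, and $\vartheta$ would vanish. ∎

## 3. Main results

We work with the following assumptions.

- **(A1)** $\dim\mathcal H=\infty$, and $M$ is pseudomonotone, uniformly continuous and sequentially weakly continuous on $\mathcal H$.
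- **(A2)** $M$ has a nondegenerate point.
- **(A3)** $\liminf_{r\to\infty}r^{-1/3}g(r)=0$.

In particular, every bounded operator satisfies (A3).

### 3.1. The profile of an operator at a point

Fix an orthonormal sequence $\{e_n\}$ in $\mathcal H$ and a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathcal S\subset L^2$ be the space of compactly supported right-continuous step functions with rational breakpoints. Order $I=\mathbb Q_{\ge0}\times\mathbb Q_{>0}$ lexicographically. With $\pi_i$ the $i$th prime, let

$$F_j=\{\pi_1^{a_1}\cdots\pi_j^{a_j}:\ a_i\in\mathbb N,\ j<a_i\le2j\}.$$

Each fixed positive integer divides all members of $F_j$ when $j$ is large. Moreover, $|F_j\cap\lambda F_j|/|F_j|\to1$ for each rational $\lambda>0$.

For $x\in\mathcal S$ define a finitely supported vector $S_jx\in\ell^2(I)$ by

$$(S_jx)(s,n)=\begin{cases}x(s)/\sqrt{n|F_j|},& n\in F_j,\ ns\in\mathbb Z,\\ 0,&\text{otherwise.}\end{cases}$$

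For large $j$, each $n\in F_j$ contributes exactly $\|x\|^2/|F_j|$ to $\|S_jx\|^2$. Hence $S_j$ is eventually isometric on any given finite-dimensional subspace $X\subset\mathcal S$.

Let $i_1<\dots<i_m$ list a finite subset of $I$ that supports $S_jX$. For integers $n_1<\dots<n_m$ consider the linear isometry

$$V:X\to\mathcal H,\qquad Vx=\sum_{l=1}^m(S_jx)(i_l)\,e_{n_l}.$$

For a bounded real function $\Psi$ of such isometries, set

$$\operatorname{Lim}\Psi(V)=\lim_{j\to\mathcal U}\ \lim_{n_1\to\mathcal U}\cdots\lim_{n_m\to\mathcal U}\Psi(V).$$

Enlarging $X$ or the supporting set only adds dummy variables and does not change the value. Since $\operatorname{Lim}$ is a limit along an ultrafilter, it commutes with continuous operations. Finitely many such limits can be approximated simultaneously by a single $V$ with $n_1$ as large as we please.

Applying weak continuity to $n_m,\dots,n_1$ in turn gives

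$$\operatorname{Lim}\langle M(z+Vx),w\rangle=\langle Mz,w\rangle\quad\forall\,z,w\in\mathcal H,\ x\in\mathcal S. \tag{2}$$

**Lemma 3.1.** *Assume (A1). The formula*

$$\langle N_zx,y\rangle=\operatorname{Lim}\langle M(z+Vx),Vy\rangle,\qquad x,y\in\mathcal S,$$

*determines continuous maps $N_z:L^2\to L^2$, $z\in\mathcal H$, with the following properties.*

*(a) We have $\|N_zx\|\le g(\|z\|+\|x\|)$ and $\|N_zx-N_{z'}x\|\le\omega(\|z-z'\|)$.*

*(b) Let a convex set $B$ contain the closed ball of radius $r$ about $z$. Then $\|N_zx-N_zy\|\le\omega_B(\|x-y\|)$ for $\|x\|,\|y\|\le r$. If $M$ is monotone on $B$, then $N_z$ is monotone on $\{\|x\|\le r\}$.*

*(c) For all $z,z'\in\mathcal H$ and $x,y\in L^2$,*

$$\min\{\langle Mz,z'-z\rangle+\langle N_zx,y-x\rangle,\ \langle Mz',z-z'\rangle+\langle N_{z'}y,x-y\rangle\}\le0.$$

*(d) There is $\varphi_z\in L^2_{\mathrm{loc}}[0,\infty)$ such that, for every change of variable $k:[0,a]\to[0,b]$,*

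$$N_z\big(\sqrt{k'}\,1_{(0,a)}\big)=\sqrt{k'}\,(\varphi_z\circ k)\quad\text{on }(0,a). \tag{3}$$

*Proof.* The defining expression is linear and bounded in $y$, so it determines $N_zx\in L^2$. On $\mathcal S$, assertions (a) and (b) hold because $V$ is an isometry, and (c) follows from (1) and (2). By uniform continuity, $N_z$ extends to $L^2$ with the same properties.

To prove (d), first let $k$ be a homeomorphism of $[0,\infty)$ with finitely many affine pieces $s\mapsto\lambda s+\beta$, whose slopes and breakpoints are rational. Let $k'$ be its right derivative. Then $U_kx=\sqrt{k'}\,(x\circ k)$ defines a unitary operator that preserves $\mathcal S$, and

$$\hat k(s,n)=\big(k(s),\,n/k'(s)\big)$$

is an order automorphism of $I$.

Call $n\in F_j$ good if $n/\lambda\in F_j$ for every slope $\lambda$ of $k$. The proportion of good $n$ tends to one. If $j$ is large and $n$ is good, then $(n/\lambda)\beta\in\mathbb Z$ on each piece. Therefore $(n/\lambda)k(s)\in\mathbb Z$ if and only if $ns\in\mathbb Z$, and

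$$(S_jU_kx)(s,n)=(S_jx)(\hat k(s,n))\quad\text{for all } s.$$

The vectors $S_jU_kx$ and $(S_jx)\circ\hat k$ both have norm $\|x\|$, and the good coordinates carry a fraction $1-o(1)$ of their squared norm. Their difference thus tends to zero.

The iterated limit over $n_1,\dots,n_m$ depends only on the ordered list of coefficients, which composition with $\hat k$ preserves. Uniform continuity of $M$ now gives $\langle N_zU_kx,U_ky\rangle=\langle N_zx,y\rangle$, that is,

$$N_zU_k=U_kN_z. \tag{4}$$

Extend an arbitrary change of variable $k$ to $[0,\infty)$ with slope one. There are maps $k_n$ of the preceding kind with $\|k_n'-k'\|_1\to0$. Testing on continuous functions of compact support shows that $U_{k_n}\to U_k$ strongly. Hence (4) holds for $k$.

Finally, let $\ell$ be rational and let $y\in\mathcal S$ be supported in $[0,\ell)$. The coordinates $(s,n)$ with $s\ge\ell$ correspond to the innermost limits, and $Vy$ does not involve them. Weak continuity removes them from $Vx$. Thus

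$$1_{(0,\ell)}N_zx=1_{(0,\ell)}N_z(1_{(0,\ell)}x).$$

By continuity this holds for all $x\in L^2$ and $\ell>0$. Consequently there is a single function $\varphi_z$ that equals $N_z1_{(0,\ell)}$ on $(0,\ell)$ for every $\ell$. Applying (4) to $1_{(0,b)}$ gives (3). ∎

We call $\varphi_z$ the *profile* at $z$. By (a),

$$\|\varphi_z\|_{L^2(0,\ell)}\le g(\|z\|+\sqrt\ell),\qquad\|\varphi_z-\varphi_{z'}\|_2\le\omega(\|z-z'\|). \tag{5}$$

For a change of variable $k:[0,a]\to[0,b]$ put

$$\Phi_z(k)=\int_0^a\varphi_z\,(\sqrt{k'}-1).$$

If $x=1_{(0,a)}$ and $y=\sqrt{k'}\,1_{(0,a)}$, then (3) and substitution give

$$\langle N_zx,y-x\rangle=\Phi_z(k),\qquad\langle N_{z'}y,x-y\rangle=\Phi_{z'}(k^{-1}). \tag{6}$$

So (c) becomes our basic inequality:

$$\min\{\langle Mz,z'-z\rangle+\Phi_z(k),\ \langle Mz',z-z'\rangle+\Phi_{z'}(k^{-1})\}\le0. \tag{7}$$

**Lemma 3.2.** *Assume (A1). Every profile is nonnegative, and $\varphi_z\ne0$ if $z$ is nondegenerate.*

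*Proof.* Divide an interval $(\alpha,a)$ into $m$ equal cells. Let $k$ be the identity on $[0,\alpha]$, with slope $4$ on the first fifth of each cell and slope $1/4$ on the rest of it. As $m\to\infty$, both $\sqrt{k'}$ and $\sqrt{(k^{-1})'}$ tend weakly to $4/5$ on $(\alpha,a)$. Hence $\Phi_z(k)$ and $\Phi_z(k^{-1})$ both tend to $-\frac15\int_\alpha^a\varphi_z$. By (7) with $z'=z$, the integral is nonnegative. Thus $\varphi_z\ge0$.

Suppose that $\varphi_z=0$, and let $x=r1_{[0,1)}$ with $r>0$. By (3), $\operatorname{Lim}\langle M(z+Vx),Vx\rangle=0$. We can therefore choose mutually orthogonal vectors $v_n$ of norm $r$ with $\langle M(z+v_n),v_n\rangle\to0$. Since $r$ is arbitrary, $z$ is degenerate. ∎

### 3.2. Slow growth produces a convex potential

The exponent $1/3$ enters through the following lemma.

**Lemma 3.3.** *Assume (A1) and (A3). Then $\varphi_z\in L^1(0,\infty)$ for every $z$.*

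*Proof.* Drop the index $z$ and suppose that $\int_0^\infty\varphi=\infty$. We first show that

$$\Phi(k)+\Phi(k^{-1})\le0\quad\text{for every change of variable } k:[0,\ell]\to[0,\ell]. \tag{8}$$

Suppose that the sum is positive. By (7) we may assume $\Phi(k)\le0$, after exchanging $k$ and $k^{-1}$ if necessary. Choose $\kappa>0$ and $\theta>1$ with

$$-\Phi(k)<\kappa<\theta\kappa<\Phi(k^{-1}).$$

Let $W(s)=\int_\ell^{\ell+s}\varphi$. Whenever $W(s)>0$, extend $k$ to $[0,\ell+s]$ with slope $\lambda(s)=(1+\kappa/W(s))^2$. This increases $\Phi(k)$ by $\kappa$ and makes it positive. It decreases $\Phi(k^{-1})$ by

$$\big(1-\lambda(s)^{-1/2}\big)W(\lambda(s)s)\le\kappa\,\frac{W(\lambda(s)s)}{W(s)}.$$

Hence (7) forces $W(\lambda(s)s)\ge\theta W(s)$.

We now argue as in Borel's growth lemma. Start with $W(s_0)>0$ and put $s_{n+1}=\lambda(s_n)s_n$. Then $W(s_n)\ge\theta^nW(s_0)$, so $\prod_n\lambda(s_n)$ converges. Thus $\{s_n\}$ is bounded while $W(s_n)\to\infty$. This contradicts local integrability and proves (8).

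Next take $k=\mathrm{id}+\varepsilon G$ with $G\in C_c^\infty(0,\infty)$. Then $(k^{-1})'=1-\varepsilon G'+\varepsilon^2(GG')'+O(\varepsilon^3)$ uniformly, and so

$$\sqrt{k'}+\sqrt{(k^{-1})'}-2=\frac{\varepsilon^2}{4}\big(G'^2+2GG''\big)+O(\varepsilon^3).$$

It follows from (8) that

$$\int_0^\infty\varphi\,\big(G'^2+2GG''\big)\le0. \tag{9}$$

By mollification, (9) holds for all $G\in C_c^2(0,\infty)$.

Choose $0<\alpha<\beta$ with $\int_\alpha^\beta\varphi>0$. Let $h$ vanish on $[0,\alpha]$ and satisfy $h''(s)=(s-\alpha)_+^2(\beta-s)_+^2$. Near $\alpha$ it is $(s-\alpha)_+^4$ times a positive smooth function, so $G_0=h^{2/3}$ is of class $C^2$. Direct differentiation gives

$$G_0'^2+2G_0G_0''=\tfrac43h^{1/3}h''.$$

On $[\beta,\infty)$ the function $h$ is affine and increasing. Hence $G_0^{(i)}(s)=O(s^{2/3-i})$ for $i=0,1,2$.

Let $\chi$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Apply (9) to $G(s)=G_0(s)\chi(s/\ell)$. With a constant $K$ independent of $\ell$, we obtain for all large $\ell$

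$$0<\frac43\int_\alpha^\beta\varphi\,h^{1/3}h''\le K\ell^{-2/3}\int_{\ell/2}^{\ell}\varphi\le K\ell^{-1/6}g(\|z\|+\sqrt\ell).$$

The last step uses the Cauchy–Schwarz inequality and (5). This contradicts (A3). ∎

Put $\Omega=\{z\in\mathcal H:\varphi_z\ne0\}$.

**Lemma 3.4.** *Assume (A1) and (A3). For each $z\in\Omega$ there are numbers $A(z),p(z)>0$ such that*

$$\varphi_z=A(z)\,1_{(0,p(z))}.$$

*Moreover, with $q=\sqrt p$ and $\rho(z)=\|\varphi_z\|_2=A(z)q(z)$,*

$$\langle Mz,z'-z\rangle\le\rho(z)\big(q(z)-q(z')\big)\quad\forall\,z,z'\in\Omega. \tag{10}$$

*Proof.* Let $z,z'\in\Omega$, and let $0<r<b$ satisfy $\int_r^b\varphi_{z'}>0$. Take any $a>0$ and any positive $y\in L^2(0,a)$ with $\int_0^ay^2=r$. Define $k(s)=\int_0^sy^2$ on $[0,a]$, and let $k$ map $[a,a+L]$ affinely onto $[r,b]$. By Lemmas 3.2 and 3.3,

$$\Phi_z(k)\ge\int_0^a\varphi_zy-\|\varphi_z\|_1,\qquad\Phi_{z'}(k^{-1})\ge\sqrt{\frac L{b-r}}\int_r^b\varphi_{z'}-\|\varphi_{z'}\|_1.$$

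For large $L$ the second entry in (7) is positive, so the first is not. Taking the supremum over $a$ and $y$ yields

$$\langle Mz,z'-z\rangle+\sqrt r\,\|\varphi_z\|_2\le\|\varphi_z\|_1\quad\text{whenever }r>0\text{ and }\int_r^\infty\varphi_{z'}>0. \tag{11}$$

Take $z'=z$. Then (11) shows that $\varphi_z\in L^2$, and that $\varphi_z$ vanishes beyond $p(z):=\|\varphi_z\|_1^2/\|\varphi_z\|_2^2$. So equality holds in the Cauchy–Schwarz inequality on $(0,p(z))$, and $\varphi_z$ is constant there.

For general $z'\in\Omega$, let $r\uparrow p(z')$ in (11) and use $\|\varphi_z\|_1=\rho(z)q(z)$. This gives (10). ∎

We set $\rho=q=0$ outside $\Omega$. By (5), $\rho$ is uniformly continuous on $\mathcal H$. By (10), $q$ is bounded on bounded sets.

**Theorem 3.1.** *Assume (A1)–(A3). Then $\Omega$ is a nonempty open set that contains every nondegenerate point. There is a lower semicontinuous convex function $f:\mathcal H\to\mathbb R\cup\{+\infty\}$, finite and of class $C^1$ on $\Omega$, such that*

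$$Mz=\rho(z)\nabla f(z)\quad\text{and}\quad\rho(z)>0\qquad\forall\,z\in\Omega.$$

*Proof.* The set $\Omega=\{\rho>0\}$ is open, and it contains the nondegenerate points by Lemma 3.2. Using (10) in both orders gives

$$\Big\langle\frac{Mz}{\rho(z)},z'-z\Big\rangle\le q(z)-q(z')\le\Big\langle\frac{Mz'}{\rho(z')},z'-z\Big\rangle\quad\forall\,z,z'\in\Omega. \tag{12}$$

Since $M/\rho$ is continuous on $\Omega$, the function $q$ is $C^1$ there, with $\nabla q=-M/\rho$. Define

$$f(x)=\sup_{z\in\Omega}\Big\{-q(z)+\frac{\langle Mz,x-z\rangle}{\rho(z)}\Big\}.$$

This function is convex and lower semicontinuous, and it equals $-q$ on $\Omega$ by (10). ∎

### 3.3. Slow growth produces a singular point

The jump of $\varphi_z$ reflects irregular behaviour of $M$ within distance $\sqrt{2p(z)}$ of $z$. To localize this behaviour we need a convergent sequence along which $p\to0$. The next lemma lowers $p$ while keeping $A$ almost unchanged.

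**Lemma 3.5.** *Assume (A1)–(A3). Let $z\in\Omega$ with $Mz\ne0$, put $u=Mz/\|Mz\|$, and let $\tau>0$ satisfy $[z,z+\tau u]\subset\Omega$. Then*

$$\sigma^2:=p(z)-p(z+\tau u)\ge\frac{\tau\|Mz\|}{A(z)}. \tag{13}$$

*With $\sigma>0$ and $v=V1_{[0,1)}$, we have*

$$\operatorname{Lim}q(z+\sigma v)=q(z+\tau u),\qquad\operatorname{Lim}\rho(z+\sigma v)=A(z)\,q(z+\tau u). \tag{14}$$

*Proof.* By (10), $q(z)-q(z+\tau u)\ge\tau\|Mz\|/\rho(z)$. Multiplying by $q(z)+q(z+\tau u)\ge q(z)$ gives (13).

Write $\psi(t)=p(z+tu)$ and $a(t)=A(z+tu)$ for $t$ near $[0,\tau]$. The function $a$ is continuous and positive. The function $\sqrt\psi$ is concave with negative derivative at zero, so $\psi$ is strictly decreasing on $[0,\tau]$. From $\nabla q=-M/\rho$ we get $\langle M(z+tu),u\rangle=-a(t)\psi'(t)/2$.

For $(t,s)\in\mathbb R^2$ let $w=z+tu+sv$, and define

$$\tilde\rho(t,s)=\operatorname{Lim}\rho(w),\quad\tilde q(t,s)=\operatorname{Lim}q(w),\quad\tilde M(t,s)=\operatorname{Lim}\big(\langle Mw,u\rangle,\langle Mw,v\rangle\big).$$

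Both $\tilde\rho$ and $\tilde M$ are continuous. Inequality (12) passes to the limit for any two points of the open set $\{\tilde\rho>0\}$. Hence $\tilde q$ is $C^1$ on that set, with $\nabla\tilde q=-\tilde M/\tilde\rho$.

Let $Q(t,s)=\psi(t)-s^2$. For $s>0$ and $Q(t,s)>0$, formulas (2) and (3) give

$$\tilde M(t,s)=\big(-a(t)\psi'(t)/2,\ a(t)s\big)=-\tfrac12a(t)\nabla Q(t,s).$$

If also $\tilde\rho>0$, then $\nabla\tilde q=\frac{a}{2\tilde\rho}\nabla Q$ and $\nabla Q\ne0$. Near such a point, therefore, $\tilde q=H(Q)$ for a $C^1$ function $H$, and $H'(Q)=a/(2\tilde\rho)$. So both $\tilde q$ and $\tilde\rho/a$ are locally constant along the level curves of $Q$ there.

Consider the level arc

$$t\mapsto\big(t,\sqrt{\psi(t)-\psi(\tau)}\big),\qquad0\le t\le\tau,$$

which joins $(0,\sigma)$ to $(\tau,0)$. Along it, $\tilde\rho/a$ is continuous and takes the value $q(z+\tau u)>0$ at $t=\tau$. For $t<\tau$ it is locally constant wherever it is positive. It is therefore constant on the whole arc, and then so is $\tilde q$. Evaluation at $t=0$ gives (14). ∎

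**Theorem 3.2.** *Assume (A1)–(A3). There is a degenerate point $z^*$, with $Mz^*\ne0$, such that for every ball $B$ centred at $z^*$ the operator $M$ is not monotone on $B$ and*

$$\liminf_{t\downarrow0}\frac{\omega_B(t)}{\sqrt t}>0.$$

*In particular, $M$ is not Hölder continuous near $z^*$ with any exponent greater than $1/2$.*

*Proof.* If $M$ vanished near a point $z\in\Omega$, then $N_z$ would vanish near zero, contrary to $A(z)>0$. So there is $z_0\in\Omega$ with $Mz_0\ne0$. We construct points $z_n\in\Omega$ such that

$$\tfrac12A(z_0)<A(z_n)<2A(z_0),\qquad\|Mz_n\|>\tfrac12\|Mz_0\|. \tag{15}$$

Given $z_n$, apply Lemma 3.5 with

$$\tau_n=\min\{1,\tfrac12\operatorname{dist}(z_n,\mathcal H\setminus\Omega)\},$$

where the distance to the empty set is $+\infty$. Denote the resulting number by $\sigma_n$. By (14), the points $z_n+\sigma_nv$ lie in $\Omega$ along the ultrafilter. Their values of $p$ and $A$ tend to $p(z_n)-\sigma_n^2$ and $A(z_n)$, respectively. By (2), $\operatorname{Lim}\|M(z_n+\sigma_nv)\|\ge\|Mz_n\|$.

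We can thus choose a unit vector $v_n$, orthogonal to $v_0,\dots,v_{n-1}$, for which $z_{n+1}=z_n+\sigma_nv_n$ belongs to $\Omega$, satisfies (15), and obeys

$$p(z_{n+1})\le p(z_n)-\tfrac12\sigma_n^2.$$

Then $\sum_n\sigma_n^2\le2p(z_0)$. By orthogonality, $z_n$ converges in norm to a point $z^*$, and $Mz^*\ne0$ by (15).

By (13) and (15), $\tau_n\to0$. Hence $z^*\notin\Omega$, so $z^*$ is degenerate and $\rho(z_n)\to0$. Using (15) once more, we get

$$p(z_n)=\rho(z_n)^2/A(z_n)^2\to0.$$

Let $B$ be a ball centred at $z^*$. Fix $n$ so large that $B$ contains the closed ball of radius $\sqrt{2p(z_n)}$ about $z_n$. Write $z=z_n$, $p=p(z_n)$ and $A=A(z_n)$.

For $0<h\le1$ take $x=1_{(0,p)}$ and $y=\sqrt{1+h}\,x$. By (3), we have $N_zx=A$ and $N_zy=0$ on $(p/(1+h),p)$. Lemma 3.1(b) yields

$$A\sqrt{ph/2}\le\|N_zx-N_zy\|\le\omega_B(h\sqrt p/2).$$

This proves the lower bound on the modulus.

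Finally, let $k:[0,2p]\to[0,p]$ be affine on $[0,p]$ and on $[p,2p]$, with $k(p)=8p/9$. Then

$$\Phi_z(k)+\Phi_z(k^{-1})=\frac{4\sqrt2-5}{3}\,Ap>0.$$

By (6), $N_z$ is not monotone on the ball of radius $\sqrt{2p}$. By Lemma 3.1(b), $M$ is not monotone on $B$. ∎

The contrapositive is a lower bound on growth.

**Corollary 3.1.** *Assume (A1) and (A2). Suppose that $M$ is monotone, or locally Lipschitz, or nondegenerate at every point. Then there is $c>0$ such that $g(r)\ge c\,r^{1/3}$ for all large $r$.*

**Remark 3.1.** Pseudomonotonicity was used only through (1). The results of this section therefore also hold for quasimonotone operators.

## 4. Examples

In this section $\mathcal H=\ell^2$. Suppose that an operator is bounded on bounded sets and that each of its coordinates is a continuous function of finitely many coordinates. Then it is sequentially weakly continuous. This observation covers the first two examples.

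**Example 4.1 (The exponent $1/3$ is sharp).** Define

$$(Tx)_j=x_j\int_0^1\Big(1+\sum_{i<j}x_i^2+t\,x_j^2\Big)^{-1/3}dt.$$

We show that $T$ is monotone, $2$-Lipschitz and nondegenerate everywhere, and that $\|Tx\|\le\sqrt3\,\|x\|^{1/3}$.

Let $J:\ell^2\to L^2$ be the isometry that sends the $j$th unit vector to $1_{(j-1,j)}$. Then $T=J^*\mathcal TJ$, where

$$\mathcal Tx=w^{-1/3}x,\qquad w(s)=1+\int_0^sx^2.$$

Since $w'=x^2$,

$$\|\mathcal Tx\|^2=3\big((1+\|x\|^2)^{1/3}-1\big)\le3\|x\|^{2/3}.$$

With $G(s)=2\int_0^sxv$, the derivative of $\mathcal T$ in the direction $v$ is

$$\mathcal T'(x)v=w^{-1/3}v-\tfrac13w^{-4/3}Gx.$$

As $|G|\le2\sqrt w\,\|v\|$, its norm is at most $\big(1+\frac23(\int_1^\infty t^{-5/3}dt)^{1/2}\big)\|v\|\le2\|v\|$. Completing the square, as in the usual proof of Hardy's inequality, gives

$$v\,\mathcal T'(x)v=w^{-1/3}\Big(v-\frac{xG}{3w}\Big)^2+\frac1{12}\big(w^{-4/3}G^2\big)'.$$

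The integral of the right side is nonnegative because $G(0)=0$. Thus $\mathcal T$ and $T$ are monotone and $2$-Lipschitz. Nondegeneracy follows from

$$\langle T(z+v),v\rangle\ge(1+\|z+v\|^2)^{-1/3}\|v\|^2-\sum_j|z_jv_j|,$$

since the last sum tends to zero along weakly null sequences. So $T$ satisfies (A1) and (A2), and the conclusion of Theorem 3.2 fails.

The conclusion of Theorem 3.1 fails too. Restrict $\vartheta=\sum_j(Tx)_j\,dx_j$ to the first three coordinates and substitute $u_j=x_j^2$. The resulting form is smooth near $u=0$, and at that point

$$\vartheta=\tfrac12\sum_jdu_j,\qquad d\vartheta=-\tfrac16\sum_{i<j}du_i\wedge du_j,\qquad\vartheta\wedge d\vartheta=-\tfrac1{12}\,du_1\wedge du_2\wedge du_3.$$

Hence $\vartheta\wedge d\vartheta\ne0$ at all small $x$ with $x_1x_2x_3\ne0$. By Lemma 2.1, $T$ is not a positive multiple of the gradient of a $C^1$ function near the origin.

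**Example 4.2 (The exponent $1/2$ is sharp).** We use Benyamini's retraction $R$, in the form given in [7, Theorem 2.1]. Put $Rx=x$ if $\|x\|\le1$. Otherwise let $m$ be the first index with $\sum_{i\le m}x_i^2\ge1$, and put

$$Rx=(x_1,\dots,x_{m-1},\xi,0,0,\dots),$$

where $\xi$ has the sign of $x_m$ and $\|Rx\|=1$. We claim that

$$\min\{\langle Rx,y-x\rangle,\ \langle Ry,x-y\rangle\}\le-\tfrac12\|Rx-Ry\|^2. \tag{16}$$

Let $K(x)=\{0\}$ if $\|x\|\le1$, and otherwise let

$$K(x)=\{w:\ w_1=\dots=w_{m-1}=0,\ |w_m|\le|x_m|-|\xi|\}.$$

The point $x-Rx$ maximizes $\langle Rx,\cdot\rangle$ over $K(x)$. These sets are totally ordered by inclusion, so we may label two points so that $K(y)\subset K(x)$ and $\|Ry\|\le\|Rx\|$. Then

$$\langle Rx,y-x\rangle\le\langle Rx,Ry-Rx\rangle\le-\tfrac12\|Rx-Ry\|^2,$$

which proves (16).

If $\langle Rx,y-x\rangle\ge0$, then (16) gives either $Rx=Ry$ or $\langle Ry,y-x\rangle>0$. So $R$ is pseudomonotone. Inequality (16) also gives $\|Rx-Ry\|^2\le2\|x-y\|$. Hence $R$ satisfies (A1)–(A3) and is globally Hölder continuous with exponent $1/2$.

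Here $\Omega$ is the open unit ball, and $\rho(z)=-f(z)=\sqrt{1-\|z\|^2}$ on it.

**Example 4.3 (Weak continuity and nondegeneracy are needed).** Let $Lx=x+(-x_2,x_1,0,\dots)$. The operator

$$M_0x=\frac{Lx}{\max\{1,\|Lx\|\}}$$

is bounded, Lipschitz and pseudomonotone. On a ball about the origin it is strongly monotone and weakly continuous. Thus weak continuity on a ball cannot replace weak continuity on $\mathcal H$ in Theorem 3.2.

If $P$ is the projection onto the first three coordinates, then $M_0\circ P$ is Lipschitz and satisfies (A1) and (A3). So (A2) cannot be omitted either.

## 5. Applications

Slow growth turns variational inequalities on subsets of $\Omega$ into convex programs.

**Corollary 5.1.** *Assume (A1)–(A3), and let $\Omega$ and $f$ be as in Theorem 3.1. If a closed convex set $C$ meets $\Omega$, then every solution of (VIP) is a zero of $M$ or a minimizer of $f$ over $C$. If $C\subset\Omega$, then $\mathrm{VI}(C,M)=\operatorname{argmin}_Cf$.*

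*Proof.* At points of $C\cap\Omega$, (VIP) is the optimality condition for $f$ over $C$.

Now let $z'\notin\Omega$ and $z\in\Omega$. If $k$ is linear with a large slope, then the first entry in (7) is positive. Since $\varphi_{z'}=0$, this gives $\langle Mz',z-z'\rangle\le0$. As $\Omega$ is open, the inequality is strict when $Mz'\ne0$. Choosing $z\in C\cap\Omega$ shows that such a point $z'$ does not solve (VIP). ∎

Next we decide when an affine operator can be truncated within the class (A1). The operators in question are infinite-dimensional counterparts of the test problem in [4, Example 4.1].

**Corollary 5.2.** *Let $\mathcal H$ be separable and infinite-dimensional, let $B$ be a ball, and let $d\in\mathcal H$. Let $L$ be a bounded linear operator with $\langle Lx,x\rangle\ge\mu\|x\|^2$ for some $\mu>0$. The following are equivalent.*

*(a) The map $x\mapsto Lx+d$ on $B$ has a bounded extension satisfying (A1).*

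*(b) It has an extension satisfying (A1) and (A3).*

*(c) $L=L^*$.*

*Proof.* Clearly (a) implies (b). If (c) holds, identify $\mathcal H$ with $\ell^2$. For large $c$, the operator

$$Mx=c\,L^{1/2}R\big(c^{-1}L^{1/2}(x+L^{-1}d)\big)$$

is an extension as required in (a), by Example 4.2.

Assume (b). The centre of $B$ is nondegenerate, so $Lx+d=\rho(x)\nabla f(x)$ on a nonempty open set $O$. Suppose that $K=L-L^*\ne0$. Choose $u_1,u_2$ with $\langle Ku_1,u_2\rangle\ne0$, and choose $u_3\ne0$ orthogonal to $u_1,u_2,Ku_1,Ku_2$. Since $\langle Lu_3,u_3\rangle>0$, there is $x_0\in O$ with $\langle Lx_0+d,u_3\rangle\ne0$.

On $x_0+\operatorname{span}\{u_1,u_2,u_3\}$ consider the form $\vartheta=\langle Lx+d,dx\rangle$. At $x_0$ it satisfies

$$(\vartheta\wedge d\vartheta)(u_1,u_2,u_3)=\langle Ku_1,u_2\rangle\,\langle Lx_0+d,u_3\rangle\ne0.$$

This contradicts Lemma 2.1. ∎

In particular, an arbitrarily small skew-symmetric part of rank two already rules out a bounded extension.

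Finally, Kurzweil [11] proved that every continuous map on a separable Hilbert space is a uniform limit of analytic maps. Within the class (A1), even locally Lipschitz approximation on the whole space fails.

**Corollary 5.3.** *Let $M:\ell^2\to\ell^2$ satisfy (A1), with*

$$\sup_{x\in\ell^2}\|Mx-Rx\|<\infty\quad\text{and}\quad\sup_{\|x\|=1}\|Mx-x\|<1.$$

*Then $M$ is a positive multiple of the gradient of a convex function near the origin, and there is a point near which $M$ is not Lipschitz.*

*Proof.* The first condition makes $M$ bounded. The second gives $\inf_{\|v\|=1}\langle Mv,v\rangle>0$, so the origin is nondegenerate. Apply Theorems 3.1 and 3.2. ∎

## 6. Conclusions

We have studied pseudomonotone operators that are uniformly and sequentially weakly continuous on an infinite-dimensional Hilbert space and have a nondegenerate point. Below cube-root growth, such an operator has a convex potential, up to a positive factor, around its nondegenerate points. It also has a point near which it is neither monotone nor Lipschitz. At cube-root growth, both conclusions can fail.

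Uniform continuity is used in the construction of the profile, and we do not know whether continuity alone would suffice. The corresponding growth threshold in $\ell^p$, $p\ne2$, is also left open.
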